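# Scale Matters: On the Integrality Gap of the Non-negative Relaxation for Directed Graph Summarization

Claude

*Autonomous unpublished manuscript*

## Abstract

A summary of a directed graph merges vertices into compressed nodes and keeps one directed weight for each pair of nodes. Xu, Niu, Hyvärinen and Sugiyama learn such summaries through a relaxation that replaces indicator vectors by non-negative orthonormal vectors. We determine how much of the energy (squared Frobenius norm) retained by this relaxation can be retained by an actual summary. For $n$ vertices, $2\le k\le n$ relaxed nodes and $m\ge k$ actual nodes, the worst-case fraction is, up to absolute constants,

$$\min\Big\{1,\ \frac{m^2}{k^2L^2}+\frac1k\ln\Big(1+\frac{m^2}{L^2}\Big)\Big\},\qquad L=\ln\frac{en}{k}.$$

Tournaments attain this order. In particular, the integrality gap is not monotone in $k$. We also find the leading constant in two regimes. For weighted graphs with $L\to\infty$ and $m\gg L\sqrt{k\ln k}$, the fraction is asymptotic to $(\tanh x/x)^2$, where $x=kL/(4m)$. For unweighted graphs with $k=m=2$, it is asymptotic to $72\arctan^2(1/\sqrt2)/\ln^2n$.

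## 1 Introduction

The influence between groups of vertices in a large directed graph is easier to read from a small summarized graph. Xu et al. (2019) judge a summary by its reconstruction error, which leads to a "Max-Cut" criterion over vertex assignments. They relax this discrete problem to an orthogonal non-negative factorization of the skew-symmetric adjacency matrix. Their analysis of the relaxation concerns identifiability in graphs with an exact directional block structure.

That analysis does not compare the values of the two problems. A relaxed node may give its vertices weights on many different scales, whereas a compressed node treats all its vertices alike. A good relaxed fit therefore need not come with a good summary. The ratio of the two optima, the integrality gap, limits every rounding guarantee stated in terms of the relaxed value.

The closest previous works concern two sets of vertices. Bollobás and Nikiforov (2004) and Nikiforov (2009) showed that singular values exceed their analogues for normalized indicator vectors by at most a factor $O(\log n)$, and that this order is attained. Bilu and Linial (2006) and Lev (2015) gave versions that depend on row norms. These methods give a gap of order $\log^2 n$ for two nodes and, applied to each pair of nodes, an upper bound of that order for every $k$. Other related works approximate the reconstruction error of the discrete problem (Riondato et al., 2017) or of orthogonal non-negative factorization (Charikar and Hu, 2021), each against its own optimum. Laenen and Sun (2020) study spectral clustering of directed graphs under structural assumptions.

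In this work, we find the order of the gap for all $n$ and $k$, and for any number of extra compressed nodes. With no extra nodes, the gap has order $\log^2n$ at $k=2$. It falls to order $\log n$ at $k\approx\log n$, and returns to order $\log^2 n$ at $k\approx\log^2n\log\log n$. We also obtain the exact asymptotic trade-off for weighted graphs with many nodes, and the sharp constant for unweighted graphs with two nodes. The latter gives the optimal constant in Nikiforov's inequality for square $0/1$ matrices. To our knowledge, these three results are new.

Section 2 sets up the problem and Section 3 gives two rounding procedures. Section 4 states the main theorems, Section 5 describes the extremal graphs, and Section 6 concludes. The proofs are in Appendix A.

## 2 Preliminaries and Problem Formulation

### 2.1 Notations and Definitions

A *weighted graph* on $n$ vertices is a non-zero real skew-symmetric matrix $T$, in which $T_{ij}>0$ represents an edge from $i$ to $j$. It is *unweighted* if its entries lie in $\{0,\pm1\}$, and a *tournament* if all off-diagonal entries are $\pm1$.

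Write $T(X,Y)=\sum_{i\in X,j\in Y}T_{ij}$. We use $\|\cdot\|$ for the Euclidean and operator norms and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Throughout,

$$2\le k\le n,\qquad m\ge k,\qquad L=\ln(en/k),\qquad \psi(x)=\frac{\tanh x}{x}.$$

Note that $\psi(x)\asymp\min\{1,1/x\}$, and that $\psi(x)/t\le\psi(tx)\le\psi(x)$ for $t\ge1$.

### 2.2 Discrete and Relaxed Criteria

If $U$ has orthonormal columns, then

$$\min_S\|T-USU^\top\|_F^2=\|T\|_F^2-\|U^\top TU\|_F^2 .$$

We call $\|U^\top TU\|_F^2$ the *retained energy*.

A *summary* is a family of disjoint non-empty vertex sets $C_I$, its compressed nodes. As in Xu et al., they need not cover all vertices. Taking the columns of $U$ to be $\mathbf 1_{C_I}/\sqrt{|C_I|}$ gives the discrete optimum

$$H_m(T)=\max_{\text{at most }m\text{ nodes}}\ \sum_{I,J}\frac{T(C_I,C_J)^2}{|C_I||C_J|}.$$

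The relaxation in Eq. (7) of Xu et al. has optimum

$$N_k(T)=\max\big\{\|U^\top TU\|_F^2:\ U\in\mathbb R^{n\times k},\ U\ge0,\ U^\top U=I_k\big\}.$$

Feasible columns have disjoint supports. Splitting or adding a column enlarges the column space, so $H_k\le N_k\le\|T\|_F^2$. We study

$$\rho(n,k,m)=\inf_T\frac{H_m(T)}{N_k(T)},$$

where $T$ ranges over weighted graphs on $n$ vertices. Restricting $T$ to unweighted graphs or to tournaments defines $\rho_{\rm unw}$ and $\rho_{\rm tour}$, so $\rho\le\rho_{\rm unw}\le\rho_{\rm tour}$. The *integrality gap* is $1/\rho(n,k,k)$.

Since $T(C,C)=0$ for every $C$, keeping $m$ random nodes of a larger summary shows that

$$H_m(T)\ge\frac{m(m-1)}{M(M-1)}\,H_M(T)\qquad(M\ge m\ge2).\tag{1}$$

## 3 Rounding the Relaxed Summarization

### 3.1 Splitting Relaxed Nodes

The first procedure cuts each relaxed node according to the scale of its entries. It uses a randomly shifted geometric grid, a standard device in approximation algorithms (see Goemans and Kleinberg, 1998).

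> **Algorithm 1** (splitting)
>
> **Input:** an optimal $U$ for $N_k(T)$, whose columns $u_I$ have support sizes $r_I$; parameters $x>0$ and $0<\delta<1/3$.
>
> 1. Independently for each $I$, draw $\xi_I$ uniformly from $[0,2x)$ and set $\Gamma_I=\{e^{\xi_I+2xj}:j\in\mathbb Z\}$.
> 2. Round each positive entry of $u_I$ down to a point of $\Gamma_I$. Discard it if that point is below $\delta/\sqrt{r_I}$.
> 3. **Return** one compressed node for each column and each remaining value in it.

The number of nodes returned is random. Accounting for this through Eq. (1) gives the following bound.

**Lemma 1.** *For every weighted graph $T$ and every $0<\delta<1/3$,*

$$H_m(T)\ge\frac{\sqrt m-1}{\sqrt m+1}\,(1-3\delta)^2\,\psi\Big(\frac{k}{4m}\ln\frac{n}{k\delta^2}\Big)^2N_k(T).$$

### 3.2 Merging along Leading Directions

When nodes are scarce, it is better to spend them on a few singular directions, as in spectral clustering. For even $d$, the real normal form of $T$ provides a skew-symmetric best approximation $T_d$ of rank at most $d$.

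> **Algorithm 2** (merging)
>
> **Input:** an even $d\ge2$, and $T$ scaled so that $\|T_d\|_F=1$.
>
> 1. Set $j_0=\lceil\log_2(8\sqrt n)\rceil$. Discard the vertices whose rows in $T_d$ have norm at most $2^{-j_0}$.
> 2. For $1\le j\le j_0$, cover the shell $2^{-j}<\|y\|\le2^{1-j}$ of the row space by at most $33^d$ balls of radius $2^{-j-3}$.
> 3. Assign each remaining vertex to a ball of its shell that contains its row. **Return** the non-empty classes.

**Lemma 2.** *For every weighted graph $T$,*

$$H_m(T)\gtrsim\min\Big\{1,\ \frac1k\ln\Big(1+\frac{m^2}{\ln^2(en)}\Big)\Big\}N_k(T).$$

## 4 Theoretical Analysis

### 4.1 Order of the Gap

The better of the two guarantees is optimal up to a constant, for all values of the parameters.

**Theorem 1** (rounding law). *Uniformly for $2\le k\le n$ and $m\ge k$,*

$$\rho(n,k,m)\asymp\rho_{\rm tour}(n,k,m)\asymp\min\Big\{1,\ \frac{m^2}{k^2L^2}+\frac1k\ln\Big(1+\frac{m^2}{L^2}\Big)\Big\}.$$

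Setting $m=k$ gives three regimes.

**Corollary 1.** *For weighted graphs, unweighted graphs and tournaments, the integrality gap has the following order.*

| Number of nodes | Integrality gap |
|---|---|
| $2\le k\le L$ | $L^2/k$ |
| $L\le k\le L^2\ln(eL)$ | $k/\ln(2k/L)$ |
| $k\ge L^2\ln(eL)$ | $L^2$ |

### 4.2 Sharp Constants

With many nodes, the splitting guarantee is asymptotically exact.

**Theorem 2** (exact trade-off for weighted graphs). *If $L\to\infty$ and $m/(L\sqrt{k\ln k})\to\infty$, then*

$$\rho(n,k,m)=(1+o(1))\Big(\frac{4m}{kL}\tanh\frac{kL}{4m}\Big)^2 .$$

In particular, the integrality gap is $(1+o(1))L^2/16$ when $L\to\infty$ and $k/\ln k\gg L^2$.

For two nodes, weighted and unweighted graphs have different constants. Put

$$\varphi=\arctan\frac1{\sqrt2},\qquad\lambda_*=\frac{\sqrt2}{3\varphi}=0.7659\ldots$$

**Theorem 3** (two nodes). *As $n\to\infty$,*

$$\rho(n,2,2)=\frac{16+o(1)}{\ln^2n},\qquad\rho_{\rm unw}(n,2,2)=\frac{72\varphi^2+o(1)}{\ln^2n},$$

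*where $72\varphi^2=16/\lambda_*^2=27.27\ldots$*

The weighted constant follows from the classical level-set argument and is included for comparison. The unweighted statement and its extremal graphs show that every $n\times n$ matrix $A$ with entries in $\{0,1\}$ satisfies

$$\|A\|\le\Big(\frac{\lambda_*}4+o(1)\Big)\ln n\cdot\max_{X,Y\ne\emptyset}\frac{A(X,Y)}{\sqrt{|X||Y|}},$$

and that $\lambda_*/4$ cannot be lowered.

The constant has a geometric origin. In an unweighted graph with $H_2=2n^a$, two sets of sizes $n^x$ and $n^y$ contribute appreciably only when $x,y,a$ nearly satisfy the triangle inequalities. This leads to the following extremal problem.

**Lemma 3.** *For $a\ge0$, let $K_a$ be the integral operator on $L^2[0,1]$ with kernel $\mathbf 1\{|x-y|\le a\le x+y\}$. Then $\max_a\|K_a\|=\|K_{2/3}\|=\lambda_*$.*

## 5 Examples and Results

The examples for Theorems 1 and 2 place a harmonic weight profile, of the kind used by Bollobás and Nikiforov, on each vertex of a random tournament. For an integer $r\ge1$ and a real $b\ge1$, define

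$$h_t=b\int_{1+(t-1)/b}^{1+t/b}s^{-1/2}\,ds\quad(1\le t\le r),\qquad\Lambda=\ln(1+r/b).$$

Then $0<h_t\le1$ and

$$\|h\|^2\ge\sum_{t=1}^r\frac1{1+t/b}\ge b(\Lambda-1).\tag{2}$$

Given a tournament $S$ on $[k]$, let $T_0=S\otimes hh^\top$ on $[k]\times[r]$. The fibres $\{i\}\times[r]$ contain no edges, and all pairs between two fibres are joined in the same direction. Thus $T_0$ has an exact Directions Influence Preserving Structure in the sense of Xu et al. The choice $U=I_k\otimes h/\|h\|$ has zero reconstruction error, so

$$N_k(T_0)=\|T_0\|_F^2=k(k-1)\|h\|^4 .$$

**Lemma 4.** *For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. For every $k\ge2$ there is a tournament $S$ on $[k]$ such that, for all $m,r,b$ with $\Lambda>1$,*

$$\frac{H_m(T_0)}{\|T_0\|_F^2}\le\frac{(1+\varepsilon)\tau^2+C_\varepsilon k\ln(1+\tau^2)}{k(k-1)},\qquad\tau=\frac{4m}{\Lambda-1}\tanh\frac{k\Lambda}{4m}.$$

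The difficulty is that one compressed node may mix many fibres at different scales. We show that every summary of $T_0$ is dominated by an average of relaxed summaries of $S$ with few nodes. The average is constructed with the exponential clocks of Buchbinder et al. (2013).

These examples leave open the recovery of the planted groups, which is the subject of the identifiability results of Xu et al. They show that exact directional structure and zero relaxed error, even together, can leave the best actual summary with a vanishing fraction of the energy.

## 6 Conclusion and Future Work

We determined, up to constants, the worst-case loss in passing from the non-negative relaxation to a summary with at least as many nodes. We found the leading constant for weighted graphs with many nodes, and for weighted and unweighted graphs with two nodes. The constants in the intermediate range, and for unweighted graphs with more than two nodes, remain open.

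## A Additional Theorems and Proofs

**Proposition 1** (standard tools).

(a) *The unit ball of a $d$-dimensional normed space has an $\eta$-net of size at most $(1+2/\eta)^d$.*

(b) *If $F$ is convex and $c$-Lipschitz and $\zeta$ is a vector of independent signs, then $\Pr[F(\zeta)>\mathbb EF(\zeta)+t]\le e^{-t^2/(8c^2)}$* (Boucheron et al., 2013, Theorem 6.10).

(c) *An $n\times n$ skew-symmetric matrix whose entries above the diagonal are independent, centred and bounded by $2$ has norm $O(\sqrt n)$ with positive probability* (Vershynin, 2018, Theorem 4.4.5, applied to the upper triangle).

(d) *Let $A$ be an $n\times n$ matrix of independent $0/1$ entries, and let all row and column sums of $\mathbb EA$ be at most $\Delta$. Then $\|A-\mathbb EA\|\lesssim\sqrt{\Delta\ln(en)}+\ln(en)$ with positive probability* (Tropp, 2012, Theorem 1.6).

### Proof of Lemma 1

Let $S=U^\top TU$ and $N=\|S\|_F^2=N_k(T)$. Run Algorithm 1 with $x=\frac k{4m}\ln\frac n{k\delta^2}$. Let $\hat U$ contain the rounded entries multiplied by $c=2x/(1-e^{-2x})$, with discarded entries set to zero.

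**Moments.** An entry $u>0$ is rounded to a value $\gamma$ with density $1/(2x\gamma)$ on $(ue^{-2x},u]$. Hence

$$\mathbb E[c\gamma]=u,\qquad\mathbb E[(c\gamma)^2]=u^2x\coth x=u^2/\psi(x).$$

For every $t>0$ we also have

$$\mathbb E[c\gamma\,\mathbf 1_{\gamma<t}]=\frac{|(ue^{-2x},u]\cap(0,t)|}{1-e^{-2x}}\le t .$$

Therefore $\mathbb E\|\hat u_I\|^2\le1/\psi(x)$. Also $\mathbb E\hat U=U-B$, where $B\ge0$ is supported within the support of $U$ and has columns of norm at most $\delta$.

**Bias.** Consider the quadratic form $\Phi(V)=\langle S,V^\top TV\rangle$. Suppose $V\ge0$ is supported within the support of $U$ and has column norms at most $t$. Then $V$ is a feasible matrix times a diagonal matrix of norm at most $t$. Optimality of $U$ gives $|\Phi(V)|\le t^2N$. By the parallelogram identity,

$$\Phi(U-B)=2\Phi(U)+2\Phi(B)-\Phi(U+B)\ge\big(2-2\delta^2-(1+\delta)^2\big)N\ge(1-3\delta)N.$$

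**Energy.** Put $Z=\hat US\hat U^\top$. The columns of $\hat U$ are independent and have disjoint supports, and $S$ has zero diagonal. Thus

$$\mathbb E\langle T,Z\rangle=\Phi(U-B),\qquad\mathbb E\|Z\|_F^2=\sum_{I\ne J}S_{IJ}^2\,\mathbb E\|\hat u_I\|^2\,\mathbb E\|\hat u_J\|^2\le\frac N{\psi(x)^2}.$$

The algorithm returns at most $M=\sum_IM_I$ nodes, where $M_I=|\Gamma_I\cap[\delta/\sqrt{r_I},1]|$. Let $P$ be the orthogonal projection onto the span of their indicators. Then $Z=PZP$, so $\langle T,Z\rangle\le\sqrt{H_M}\,\|Z\|_F$, with $H_0=H_1=0$. By Cauchy–Schwarz,

$$\mathbb EH_M\ge(1-3\delta)^2\psi(x)^2N.\tag{3}$$

**Number of nodes.** Since $\sum_Ir_I\le n$, concavity of the logarithm gives

$$\mathbb EM=\sum_I\frac{\ln(\sqrt{r_I}/\delta)}{2x}\le m .$$

The $M_I$ are independent and each takes at most two consecutive integer values, so $\operatorname{Var}M\le\mathbb EM\le m$. Now $M'=\max\{M,m\}\le m+|M-\mathbb EM|$, whence $\mathbb E[M'^2]\le(m+\sqrt m)^2$. By Eq. (1),

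$$\mathbb EH_M\le\frac{(m+\sqrt m)^2}{m(m-1)}H_m=\frac{\sqrt m+1}{\sqrt m-1}H_m .$$

Combining this with Eq. (3) proves the lemma. ∎

### Proof of Lemma 2

The covers in Algorithm 2 exist by Proposition 1(a). It returns at most $M=33^dj_0\le4\cdot33^d\ln(en)$ nodes. Let $P$ project onto the span of their indicators.

Replace each remaining row of $T_d$ by the centre of its ball, and each discarded row by zero. The total squared error is at most $1/64+1/64$, so $\|(I-P)T_d\|_F\le1/4$. By skew-symmetry, both terms on the right of

$$T_d-PT_dP=(I-P)T_d+PT_d(I-P)$$

have Frobenius norm at most $1/4$. Both have rank at most $d$. Von Neumann's trace inequality gives $|\langle T,Z\rangle|\le\|T_d\|_F\|Z\|_F$ whenever $Z$ has rank at most $d$. Therefore

$$\|PTP\|_F\ge\langle T,PT_dP\rangle\ge1/2 .$$

Since $N_k$ is at most the sum of the $k$ largest squared singular values of $T$,

$$H_M\ge\tfrac14\|T_d\|_F^2\ge\tfrac14\min\{1,d/k\}N_k .$$

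Let $z=m/\ln(en)$. If $z\ge4\cdot33^2$, take the largest even $d$ with $4\cdot33^d\le z$. Then $M\le m$ and $d\asymp\ln(1+z^2)$, as required. Otherwise take $d=2$, and apply Eq. (1) if $M>m$. This gives $H_m\gtrsim z^2N_k/k$, which also suffices. ∎

### Proof of Lemma 4

**Step 1: choice of the tournament.** We claim that, for every $\varepsilon'>0$, some tournament $S$ satisfies

$$\|W^\top SW'\|_F^2\le(1+\varepsilon')pq+C'k\ln\big((1+p)(1+q)\big)\tag{4}$$

for all $p,q\ge1$ and all non-negative $W\in\mathbb R^{k\times p}$, $W'\in\mathbb R^{k\times q}$ with orthonormal columns. Here $C'$ depends only on $\varepsilon'$.

Fix $0<\eta<1/2$. A map $[k]\to[p]$ allows one non-zero position in each row, and so defines a $k$-dimensional space of matrices. Every $W$ as above lies in the operator-norm unit ball of one of these $p^k$ spaces. Choose an $\eta$-net of size at most $(3/\eta)^k$ in each ball. For given $p,q$, there are at most $(9pq/\eta^2)^k$ pairs of net points.

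Let $S$ be uniformly random. For $\|w\|,\|w'\|\le1$,

$$\mathbb E(w^\top Sw')^2=\sum_{i<j}(w_iw'_j-w_jw'_i)^2\le1 .$$

So, for a pair of net points, $\|W^\top SW'\|_F$ has mean at most $\sqrt{pq}$. It is a convex, $\sqrt2$-Lipschitz function of the upper triangle of $S$. By Proposition 1(b), it exceeds

$$\sqrt{pq}+\sqrt{32k\ln(9pq/\eta^2)}$$

with probability at most $(9pq/\eta^2)^{-2k}$. As $\sum_{p,q\ge1}(9pq/\eta^2)^{-k}<1$, some $S$ avoids all these events.

By bilinearity, the maximum over two balls is at most $(1-2\eta)^{-1}$ times the maximum over their nets. Squaring, using $(s+t)^2\le(1+\eta)s^2+(1+1/\eta)t^2$, and taking $\eta$ small proves Eq. (4).

**Step 2: one slice of the profile.** Let $E\subset\mathbb R$ be bounded, of measure $w>0$. Then

$$\frac{\big(\int_Ee^{s/2}ds\big)^2}{\int_Ee^sds}=\max_{c>0}\int_E(2ce^{s/2}-c^2e^s)\,ds .$$

For fixed $c$, the superlevel sets of the integrand at positive levels are intervals, and they take every finite length. The integral over $E$ is therefore at most the integral over some interval of length $w$. For any such interval, the ratio on the left equals $4\tanh(w/4)$. Hence the ratio for $E$ is at most $4\tanh(w/4)$.

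For $X\subset[r]$, let $w(X)$ be the integral of $ds/s$ over the intervals that define $h_t$ for $t\in X$. A logarithmic change of variable gives, for non-empty $X$,

$$\frac{\big(\sum_{t\in X}h_t\big)^2}{|X|}\le4b\tanh\frac{w(X)}4.\tag{5}$$

The function $w$ is additive, and $w([r])=\Lambda$.

**Step 3: an arbitrary summary.** Put $g=h/\|h\|$, so that $T_0=\|h\|^2\,S\otimes gg^\top$. Take a summary with at most $m$ nodes $C_I$, and form the slices $C_I^i=\{t:(i,t)\in C_I\}$. Define

$$y_{iI}=\frac{\big(\sum_{t\in C_I^i}g_t\big)^2}{|C_I^i|},\qquad z_{iI}=\frac{|C_I^i|}{|C_I|},\qquad a_I(i)=\sqrt{y_{iI}z_{iI}},$$

with $y_{iI}=0$ for empty slices. Then $\sum_iz_{iI}=1$, and $Y_i:=\sum_Iy_{iI}\le1$ by Bessel's inequality. The energy retained from $S\otimes gg^\top$ is

$$\mathcal E=\sum_{I,J}(a_I^\top Sa_J)^2=\operatorname{tr}(QSQS^\top),\qquad Q=\sum_Ia_Ia_I^\top .$$

For each $I$, select a slice that maximizes $y_{iI}$. Selected slices in the same fibre are disjoint, so their $w$-values sum to at most $k\Lambda$ over all fibres. Eqs. (2) and (5) and concavity of $\tanh$ give

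$$\sum_I\max_iy_{iI}\le\tau.\tag{6}$$

**Step 4: domination by small relaxed summaries.** Fix $0<\theta\le1$ and put $\beta=1-e^{-\theta}$. Draw independent exponential variables $e_I$ of mean $1$. Assign $i\in[k]$ to the index $I$ that minimizes $e_I/y_{iI}$, provided the minimum is at most $\theta$. Otherwise leave $i$ unassigned. When $y_{iI}>0$, the probability that $i$ is assigned to $I$ is

$$\pi_{iI}=y_{iI}\frac{1-e^{-\theta Y_i}}{Y_i}\ge\beta y_{iI}.$$

Set $w_I(i)=a_I(i)/\pi_{iI}$ if $i$ is assigned to $I$, and $w_I(i)=0$ otherwise. Then $\mathbb Ew_I=a_I$ and $\mathbb E\|w_I\|^2\le1/\beta$. Let $\bar w_I=w_I/\|w_I\|$, with $\bar w_I=0$ if $w_I=0$. For any vector $v$, Cauchy–Schwarz gives

$$\langle a_I,v\rangle^2=\big(\mathbb E[\|w_I\|\langle\bar w_I,v\rangle]\big)^2\le\beta^{-1}\mathbb E\langle\bar w_I,v\rangle^2 .$$

The non-zero $\bar w_I$ form a non-negative matrix $W$ with orthonormal columns. Summing over $I$ gives $Q\preceq\beta^{-1}\mathbb E[WW^\top]$.

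Let $p$ be the number of columns of $W$. Index $I$ is used only if $e_I\le\theta\max_iy_{iI}$. By Eq. (6), $\mathbb Ep\le\theta\tau$.

Let $W'$ be an independent copy of $W$. The expression $\operatorname{tr}(QSQ'S^\top)$ is monotone in each positive semidefinite argument. Also $\|W^\top SW'\|_F=0$ if either matrix has no columns. Thus Eq. (4) and the inequalities of Markov and Jensen give

$$\begin{aligned}\mathcal E&\le\beta^{-2}\,\mathbb E\|W^\top SW'\|_F^2\\&\le\beta^{-2}\Big((1+\varepsilon')(\mathbb Ep)^2+2C'k\Pr[p\ge1]\,\mathbb E\ln(1+p)\Big)\\&\le\beta^{-2}\Big((1+\varepsilon')\theta^2\tau^2+2C'k\min\{1,\tau\}\ln(1+\tau)\Big).\end{aligned}$$

Finally, $\min\{1,\tau\}\ln(1+\tau)\le2\ln(1+\tau^2)$, and $\theta/\beta\to1$ as $\theta\to0$. Choose $\theta$ and $\varepsilon'$ small in terms of $\varepsilon$, and divide by $\|S\otimes gg^\top\|_F^2=k(k-1)$. ∎

### Proof of Theorem 1

**Lower bound on $\rho$.** Lemma 1 with $\delta=1/6$ gives $\rho\gtrsim\min\{1,m^2/(kL)^2\}$. This suffices when $m\ge kL$, so assume $m<kL$.

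If $k\le\sqrt n$, then $\ln(en)\le2L$, and Lemma 2 supplies the other term. If $k>\sqrt n$, that term is dominated by the first:

$$\frac1k\ln\Big(1+\frac{m^2}{L^2}\Big)\le\frac{\ln(1+k^2)}k\lesssim\frac1{\ln^2(ek^2)}\le\frac1{L^2}\le\frac{m^2}{k^2L^2}.$$

**Upper bound on $\rho_{\rm tour}$.** Cutting a transitive tournament in the middle gives $N_k\ge H_2\ge\|T\|_F^2/2$. Hence $\rho_{\rm tour}\le2$. Since $m\ge k$, this settles the case of bounded $L$.

For large $L$, take $r=\lfloor n/k\rfloor$ and $b=\sqrt r$, so that $\Lambda-1\asymp L$. Take $T_0$ from Lemma 4 with $\varepsilon=1$, and add isolated vertices to reach $n$ vertices. This does not change $H_m$, since deleting isolated vertices from a node cannot decrease the retained energy. Write $F=\|T_0\|_F^2=N_k(T_0)$. Eq. (2) and Lemma 4, in which $\tau\lesssim m/L$, give

$$F\gtrsim knL^2,\qquad\frac{H_m(T_0)}F\lesssim\frac{m^2}{k^2L^2}+\frac1k\ln\Big(1+\frac{m^2}{L^2}\Big).$$

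The entries of $T_0$ lie in $[-1,1]$. Round those above the diagonal independently to $\pm1$, preserving their means. By Proposition 1(c), some resulting tournament $T$ has $\|T-T_0\|\lesssim\sqrt n$. For large $L$,

$$\sqrt{N_k(T)}\ge\sqrt F-\sqrt k\,\|T-T_0\|\ge\sqrt F/2,\qquad H_m(T)\le2H_m(T_0)+2m\|T-T_0\|^2 .$$

The result follows because $mn/F\lesssim m/(kL^2)\le m^2/(kL)^2$. ∎

### Proof of Theorem 2

Put $x=kL/(4m)$. The hypotheses imply $m\to\infty$. Lemma 1 with $\delta=1/L$ gives $\rho\ge(1-o(1))\psi(x)^2$.

For the converse, we may pass to a subsequence on which $k$ is bounded or tends to infinity. If $k$ is bounded, then $x\to0$ and $\psi(x)\to1$. A graph with a single edge shows $\rho\le1$, which suffices.

If $k\to\infty$, use Lemma 4 with $r=\lfloor n/k\rfloor$ and $b=1$, and add isolated vertices as before. Now $\Lambda=(1+o(1))L$, so

$$\tau=(1+o(1))k\psi(x)\asymp\min\{k,m/L\}.$$

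Hence $k\ln(1+\tau^2)\lesssim k\ln k=o(\tau^2)$. It follows that $\rho\le(1+\varepsilon+o(1))\psi(x)^2$ for every fixed $\varepsilon>0$. ∎

### Proof of Lemma 3

For $a\le1$,

$$K_af(x)=\int_{|x-a|}^{\min\{1,x+a\}}f(y)\,dy.\tag{7}$$

Define $f_*(x)=\sqrt2\sin(3\varphi x)$ on $[0,\frac13]$ and $f_*(x)=\cos(3\varphi(x-\frac23))$ on $[\frac13,1]$. Direct integration, using $\sqrt2\sin\varphi=\cos\varphi$, gives $K_{2/3}f_*=\lambda_*f_*$. Since $f_*>0$ on $(0,1]$, the Schur test gives $\|K_{2/3}\|=\lambda_*$.

The operator $K_a$ depends continuously on $a$ in Hilbert–Schmidt norm, and its kernel decreases with $a$ for $a\ge1$. So the maximum norm $\lambda\ge\lambda_*$ is attained at some $a\le1$. The kernel is symmetric and non-negative, so there is a unit eigenfunction $f\ge0$ with eigenvalue $\lambda$. By Eq. (7), $f$ is continuous and piecewise $C^1$, with $f(0)=0$. We show that $a=2/3$.

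**Stationarity.** Extend $f$ continuously past $1$. Let $R(\ell)$ be its Rayleigh quotient for the same triangle kernel on $[0,\ell]$. Rescaling gives $R(\ell)\le\ell\|K_{a/\ell}\|\le\lambda\ell$, with equality at $\ell=1$. Differentiating the quotient gives

$$R'(1)=2\lambda f(1)^2-\lambda f(1)^2=\lambda f(1)^2 .$$

Hence $f(1)=1$.

It follows that $\lambda=\int_{1-a}^1f\le\sqrt a$, so $a\ge\lambda_*^2>1/2$. Eq. (7) now shows that $f(a)>0$, and then that $f>0$ on $(0,1]$. It also shows that $f$ increases on $[0,a]$ and decreases on $[a,1]$.

**A conserved quantity.** Now extend $f$ instead to an odd function that vanishes outside $[-1,1]$. Apart from finitely many points of $(-1,1)$,

$$\lambda f'(x)=f(x+a)-f(x-a).$$

Let $G(x)=\sum_{j\in\mathbb Z}f(x+ja)^2$. Its derivative telescopes to zero. Thus $G$ is piecewise constant, with jumps only where an argument crosses $\pm1$. It is even and $a$-periodic, so $\int_0^{a/2}G=1$. On $(0,a/2)$,

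$$G(x)=f(x)^2+f(a-x)^2+f(a+x)^2+f(2a-x)^2 .$$

**The case $a>2/3$.** Here $G=2f(a/2)^2$ on $(1-a,a/2)$, and $G$ is larger by $f(1)^2=1$ on $(0,1-a)$. Integrating gives $af(a/2)^2+1-a=1$, so $f(a/2)=f(1)$. By Eq. (7), $\int_{a/2}^1f=\int_{1-a}^1f$. This contradicts positivity of $f$.

**The case $1/2<a<2/3$.** Here $G=2f(a/2)^2+2f(3a/2)^2$ on $(2a-1,a/2)$, and $G$ is smaller by $1$ on $(0,2a-1)$. Integrating gives $f(a/2)^2+f(3a/2)^2=2$. Hence

$$f(a/2)+f(3a/2)\le2.\tag{8}$$

Put $d=1-3a/2$, so that $0<d<a/2$. By Eq. (7) and monotonicity,

$$\begin{aligned}\lambda\big(f(a/2)+f(3a/2)-2f(1)\big)&=2\int_{a/2}^{1-a}f-\int_{3a/2}^1f\\&\ge d\big(2f(a/2)-f(3a/2)\big)\\&=\frac d\lambda\Big(\int_{a/2}^{3a/2}f-\int_{3a/2}^1f\Big)>0 .\end{aligned}$$

The last step uses $d<a/2$ and the decrease of $f$ on $[a,1]$. This contradicts Eq. (8). Therefore $a=2/3$. ∎

### Proof of Theorem 3

Let $D=\max|T(X,Y)|/\sqrt{|X||Y|}$, over disjoint non-empty $X,Y$. Then $H_2=2D^2$, while $N_2=2(u^\top Tv)^2$ for some non-negative orthonormal $u,v$. We must show that the supremum of $|u^\top Tv|/D$ is $(\frac14+o(1))\ln n$ for weighted graphs and $(\frac{\lambda_*}4+o(1))\ln n$ for unweighted graphs.

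For real $\eta$, put

$$\Omega_a^\eta=\{(x,y)\in[0,1]^2:\ x+y\ge a-\eta,\ |x-y|\le a+\eta\}.$$

Its symmetric difference with $\Omega_a^0$ has area $O(|\eta|)$, uniformly in $a$.

**Upper bound for weighted graphs.** Sort the entries of $u$ as $u_1\ge\dots\ge u_n=0$, and let $X_s$ index the $s$ largest. Then

$$u=\sum_{s<n}\alpha_s\frac{\mathbf 1_{X_s}}{\sqrt s},\qquad\alpha_s=(u_s-u_{s+1})\sqrt s\ge0 .$$

Decompose $v$ in the same way, with coefficients $\beta_t$ and sets $Y_t$. The sets $X_s,Y_t$ are disjoint whenever $\alpha_s\beta_t>0$, and

$$|u^\top Tv|\le\sum_{s,t}\alpha_s\beta_t\frac{|T(X_s,Y_t)|}{\sqrt{st}}.\tag{9}$$

Fix an integer $q\ge1$ and divide $[0,1)$ into equal half-open intervals $J_1,\dots,J_q$. Let $f_i$ be the norm of the entries $u_s$ with $\log_ns\in J_i$, and define $g_i$ likewise for $v$. If $s_0$ is the first index in this range, summation by parts gives

$$\sum_{\log_ns\in J_i}\alpha_s\le u_{s_0}\sqrt{s_0}+\sum_{\substack{\log_ns\in J_i\\s>s_0}}u_s(\sqrt s-\sqrt{s-1})\le f_i\sqrt{\frac{\ln n}{4q}}+2.\tag{10}$$

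The second step uses $u_{s_0}\sqrt{s_0}\le1$, Cauchy–Schwarz, and $(\sqrt s-\sqrt{s-1})^2\le1/(4(s-1))$. With $q=1$, Eqs. (9) and (10) prove the weighted bound.

**Upper bound for unweighted graphs.** Write $D=n^{a/2}$, where $a\ge0$. Testing a vertex against its out-neighbours, or against its in-neighbours, shows that all out-degrees and in-degrees are at most $D^2$. As in Bilu and Linial (2006), a degree bound controls sets of very different sizes. For disjoint $X_s,Y_t$,

$$|T(X_s,Y_t)|\le\min\big\{D\sqrt{st},\ st,\ D^2\min(s,t)\big\}.$$

With $s=n^x$ and $t=n^y$, this reads

$$\frac{|T(X_s,Y_t)|}{D\sqrt{st}}\le\min\big\{1,\ n^{(x+y-a)/2},\ n^{(a-|x-y|)/2}\big\}.$$

On a square $J_i\times J_j$ that misses $\Omega_a^{1/q}$, the right side is at most $n^{-1/(2q)}$. All other squares lie inside $\Omega_a^{3/q}$.

Let $F$ and $G$ be the step functions equal to $\sqrt qf_i$ and $\sqrt qg_i$ on $J_i$. Both have unit norm. For fixed $q$, Eqs. (9) and (10) give, uniformly in $T$,

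$$\frac{4|u^\top Tv|}{D\ln n}\le\iint_{\Omega_a^{3/q}}F(x)G(y)\,dx\,dy+o(1)\le\|K_a\|+O(q^{-1/2})+o(1).$$

Apply Lemma 3, let $n\to\infty$, and then let $q\to\infty$.

**Matching examples.** Let $\nu=\lfloor n/2\rfloor$. For a non-negative $\nu\times\nu$ matrix $A$, take

$$T=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix},$$

with one isolated vertex added if $n$ is odd. The leading singular vectors of $A$ can be chosen non-negative, so $N_2=2\|A\|^2$. Each $T(X,Y)$ is a difference of two non-negative block sums of $A$, so $D=\max_{X,Y}A(X,Y)/\sqrt{|X||Y|}$.

For weighted graphs, let $A_{ij}=1/\sqrt{ij}$. Then $\|A\|\ge\ln\nu$. Also $D\le4$, because $\sum_{i\in X}i^{-1/2}\le2\sqrt{|X|}$.

For unweighted graphs, fix a small $\eta>0$ and put

$$P_{ij}=\frac{\nu^{1/3}}{\sqrt{ij}}\ \mathbf 1\big\{(\log_\nu i,\log_\nu j)\in\Omega_{2/3}^{-\eta}\big\}.$$

These entries lie in $[0,1]$. A non-zero entry in row $i$ has $j\le i\nu^{2/3-\eta}$, so all row and column sums are at most $2\nu^{2/3-\eta/2}$. By Proposition 1(d), there is a $0/1$ matrix $A$ with $\|A-P\|=o(\nu^{1/3})$. Comparison with the weighted example gives $D\le(4+o(1))\nu^{1/3}$.

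Let $f=f_*/\|f_*\|$, with $f_*$ as in the proof of Lemma 3, and set $u_i=f(\log_\nu i)/\sqrt{i\ln\nu}$. The measures that put mass $1/(i\ln\nu)$ at $\log_\nu i$, for $1\le i\le\nu$, converge weakly to Lebesgue measure on $[0,1]$. Hence $\|u\|\to1$ and

$$\frac{u^\top Pu}{\nu^{1/3}\ln\nu}\longrightarrow\iint_{\Omega_{2/3}^{-\eta}}f(x)f(y)\,dx\,dy=\lambda_*-O(\eta).$$

Thus $\|A\|/D\ge(\lambda_*/4-O(\eta)-o(1))\ln n$. Letting $\eta\to0$ completes the proof. ∎
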